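# The Price of Inconsistent Preferences for RankBoost and Margin-Based Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bipartite ranking, AdaBoost with a constant weak classifier minimizes RankBoost's objective. We determine what happens when preferences may contain cycles. Throughout, each objective is minimized over all ranking functions, and some order misranks at most a fraction ε of all pairs.

When every pair is compared, we prove that RankBoost's worst-case misranking rate is $(2+o(1))/\ln^2(1/\varepsilon)$ as $\varepsilon\to0$. AdaBoost, trained on the winner and loser of each pair, misranks at most $5\varepsilon$. For every differentiable, strictly convex margin loss $\phi$ that decreases to zero, we find the exact approximation factor: it is $1+2\sup_z\,(\phi'(z)+\phi'(-z))/\phi'(0)$.

When pairs may be left uncompared, the worst-case rate for such a loss is $(2+o(1))\sqrt{K\varepsilon}$ if $K=\phi'(-\infty)/\phi'(0)$ is finite. For RankBoost it is $\Theta(1/\ln(1/\varepsilon))$.

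## 1 Introduction

Dora runs a film festival and has stated a preference between every two films in her catalogue. Her answers contain a few cycles, but they would agree with a single ranked list if seven in every million were changed. She gives them to RankBoost [5], supplies enough weak rankers to express any list, and runs it to convergence. How many of her answers can the resulting list contradict?

Rudin, Cortes, Mohri and Schapire [9] study ranking in a model that allows such cycles. They give a margin-based generalization bound for this model, and an algorithm that maximizes the margin when the data are separable. For non-separable data their main result concerns the bipartite problem, where every instance is either good or bad. They show that AdaBoost minimizes RankBoost's objective whenever the "F-skew" vanishes, meaning that the two classes contribute equally to AdaBoost's loss. Rudin and Schapire [10] develop this equivalence further.

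We ask how far this picture extends beyond the bipartite problem. For Dora, it turns out that RankBoost can misrank 2% of all pairs. AdaBoost, given the winner of each pair as a positive example and the loser as a negative one, misranks at most 35 pairs per million, and its F-skew vanishes. In general, to guarantee a small misranking rate $\eta$, RankBoost needs the fraction of inconsistent answers to be as small as $\exp(-(1+o(1))\sqrt{2/\eta})$.

Convex objectives are known not to find optimal rankings in general. Duchi, Mackey and Jordan [4] prove that common pairwise surrogates are inconsistent, and Calauzènes, Usunier and Gallinari [1] extend this to all convex functions of the scores. These results do not determine the size of the failure. Struminsky, Lacoste-Julien and Osokin [11] quantify inconsistency for a quadratic surrogate in structured prediction.

The closest quantitative result is due to Coppersmith, Fleischer and Rudra [2]. When every pair is compared, ordering by the number of wins is within a factor 5 of optimal, and this factor is tight. The logistic loss orders by wins, so their theorem covers that loss. We find the factor for every smooth, strictly convex loss that decreases to zero. The obstruction is not computational, since this ranking problem has a polynomial-time approximation scheme [7].

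Our results are the following worst-case rates as $\varepsilon\to0$. The constants $K$ and $c^*$ are defined in Section 2.

| Objective | Arbitrary preferences | Every pair compared |
|---|---|---|
| Loss with bounded slope | $(2+o(1))\sqrt{K\varepsilon}$ | $(1+2c^*+o(1))\,\varepsilon$ |
| RankBoost | $\Theta(1/\ln(1/\varepsilon))$ | $(2+o(1))/\ln^2(1/\varepsilon)$ |

Section 3 treats arbitrary preferences. Section 4 treats the case where every pair is compared, using a weighted form of an inequality of Diaconis and Graham [3]. Section 5 specializes to RankBoost. There the usual bound of the error by the objective gives only $O(1/\ln(1/\varepsilon))$. We obtain the square, and the constant 2, by applying the relation from [9] between the AdaBoost and RankBoost objectives at every threshold.

The main contributions are thus 1) the sharp worst-case rate for RankBoost when every pair is compared, and its separation from AdaBoost, 2) the exact approximation factor of each loss in our class, and 3) matching rates when pairs may be left uncompared.

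## 2 Notation

A training set $S$ has instances $1,\dots,m$. We write $i\to k$, and call $(i,k)$ a *crucial pair*, if $i$ should be ranked above $k$. As in [9], we exclude only $i\to i$ and having both $i\to k$ and $k\to i$. We call $S$ *complete* if every two distinct instances form a crucial pair in one direction. For $f\in\mathbb R^m$, let
$$\mathrm{err}(f)=\#\{i\to k: f_i\le f_k\},\qquad \mathrm{opt}=\min_f\mathrm{err}(f).$$
In upper bounds we number the instances in an optimal order. Then exactly $\mathrm{opt}$ crucial pairs $k\to i$ have $i<k$, and we call these *reversed*.

A *loss* is a differentiable, strictly convex, decreasing function $\phi:\mathbb R\to(0,\infty)$ with $\phi(+\infty)=0$. It does not depend on $m$. Put $\psi=-\phi'$, and scale $\phi$ so that $\psi(0)=1$. Thus $\psi$ is continuous, positive, strictly decreasing, and integrable on $[0,\infty)$. Define
$$K=\psi(-\infty),\qquad c(z)=\psi(z)+\psi(-z)\ge1,\qquad c^*=\sup_z c(z)\ge 2 .$$
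The objective is $F_\phi(f)=\sum_{i\to k}\phi(f_i-f_k)$. RankBoost has $\phi(z)=e^{-z}$, which we denote by the subscript $\exp$.

Like Theorem 4 of [9], our results concern *minimizing sequences*, meaning sequences $f^t$ with $F_\phi(f^t)\to\inf_{\mathbb R^m}F_\phi$. We do not consider early stopping. Let $\mathrm{err}_\phi(S)$ be the largest value of $\limsup_t\mathrm{err}(f^t)$ over such sequences, and let
$$R_\phi(\varepsilon)=\sup\Big\{\mathrm{err}_\phi(S)\big/\tbinom m2:\ S\text{ complete},\ \mathrm{opt}\le\varepsilon\tbinom m2\Big\}.$$
Define $R^{\rm all}_\phi(\varepsilon)$ in the same way without requiring completeness.

Our examples start from *weighted preferences*: numbers $p_{ik}\ge0$ with $p_{ii}=0$ and $p_{ik}+p_{ki}\le1$. They are complete if equality holds for all $i\ne k$. Their objective is $\sum p_{ik}\phi(f_i-f_k)$, and their graph has an arc wherever $p_{ik}>0$. A training set is the case $p_{ik}\in\{0,1\}$. By convexity, $f$ is a minimizer exactly when
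$$w_{ik}=p_{ik}\,\psi(f_i-f_k)\ \text{ is a circulation,}\tag{1}$$
that is, inflow equals outflow at each instance. For RankBoost, this is the matrix balancing condition of Osborne [8].

The next two lemmas are proved in Appendix A.

**Lemma 1.** *For strongly connected weighted preferences, modulo additive constants, the sublevel sets of the objective are compact, the minimizer is unique and continuous in $p$, and every minimizing sequence converges to it. For any training set, $\mathrm{err}_\phi(S)\le\sum_C\mathrm{err}(f^C)$, where $f^C$ is the minimizer for the strongly connected component $C$.*

In particular $\mathrm{err}_\phi(S)=0$ if $\mathrm{opt}=0$. Otherwise $\mathrm{opt}\le\varepsilon\binom m2$ forces $\binom m2\ge1/\varepsilon$. So in upper bounds we may use $m^2/2=(1+O(\sqrt\varepsilon))\binom m2$.

**Lemma 2.** *Let $p$ be weighted preferences on $\nu$ instances with a connected graph, and let $f$ satisfy (1). Put*
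$$Q=\sum_{i<k}p_{ki},\qquad W=\sum_{i,k:\ f_i<f_k}p_{ik}+\sum_{i<k:\ f_i=f_k}p_{ik}.$$
*For all $\varepsilon>(2Q+\nu)/\nu^2$ and $\rho<2W/\nu^2$, there is a strongly connected training set with $\mathrm{opt}\le\varepsilon\binom m2$ whose minimizer strictly misranks at least $\rho\binom m2$ crucial pairs. It is complete if $p$ is complete.*

All our lower bounds come from Lemma 2. They therefore hold for every minimizing sequence, and they do not depend on counting ties as errors.

They also apply to both versions of RankBoost in [9], provided that the weak rankers span $\mathbb R^m$ and steps may have either sign. Indeed, on a compact sublevel set each step lowers the objective by at least a constant times the square of the largest partial derivative. So the gradient tends to zero, and the iterates form a minimizing sequence.

Finally, they hold for test error with unlimited data. Draw instances independently and uniformly from one of our examples. The normalized empirical weights of the crucial pairs converge almost surely to a common value. By Lemma 1, the empirical minimizer eventually makes all the same strict errors.

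## 3 Bounds for Arbitrary Preferences

We begin with the full model of [9]. For part (a) below, we adapt the arc-length count and the circulant example that Huang, Ma, Shapira, Sudakov and Yuster [6] use for feedback arc sets in Eulerian digraphs.

**Theorem 1.** *As $\varepsilon\to0$:*

*(a) If $K<\infty$, then $R^{\rm all}_\phi(\varepsilon)=(2+o(1))\sqrt{K\varepsilon}$.*

*(b) For RankBoost, $\dfrac1{e\ln(1/\varepsilon)}\le R^{\rm all}_{\exp}(\varepsilon)\le\dfrac{2+o(1)}{\ln(1/\varepsilon)}$.*

*Proof.* For the upper bound in (a), first let $S$ be strongly connected, with minimizer $f$. By (1), $\sum w_{ik}(k-i)=0$. The reversed pairs contribute at least $-Km\,\mathrm{opt}$ to this sum, and all other terms are nonnegative.

Suppose that $N$ non-reversed pairs are misranked. Each has $w_{ik}\ge1$. At most $m$ of them share a value of $k-i$, so the $j$-th smallest value is at least $j/m$. Hence $N^2/(2m)\le Km\,\mathrm{opt}$, and
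$$\mathrm{err}(f)\le \mathrm{opt}+m\sqrt{2K\,\mathrm{opt}}.$$
Summing over components gives the same bound on $\mathrm{err}_\phi(S)$ for any $S$.

For the upper bound in (b), use $\mathrm{err}\le F_{\exp}$ and evaluate the objective at $f_i=-Li/m$. This gives $\mathrm{err}_{\exp}(S)\le m^2/L+e^L\mathrm{opt}$. Take $L=\ln(1/\varepsilon)-2\ln\ln(1/\varepsilon)$.

For the lower bounds, fix $\delta>0$ and an integer $J\ge3$. Split $\nu=Jn$ instances into $J$ consecutive blocks of size $n$, and give block $j$ the score $-j\delta$. Choose $1\le r\le n$. For $k\in\{i+1,\dots,i+r\}$ modulo $\nu$, put
$$p_{ik}=\psi(\delta)/\psi(f_i-f_k),$$
and let all other weights be zero. The score differences that occur are $0$, $\delta$ and $-(J-1)\delta$, so $p_{ik}\le1$. No pair receives both directions, since $2r<\nu$. Every arc carries flow $\psi(\delta)$, so (1) holds.

Write $\kappa=\psi(-(J-1)\delta)$. Then
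$$Q=\frac{\psi(\delta)\,r(r+1)}{2\kappa},\qquad W\ge\psi(\delta)J\Big(nr-\frac{r(r+1)}2\Big).$$
Let $n\to\infty$ with $r/n\to\xi\in(0,1]$. Lemma 2 gives
$$R^{\rm all}_\phi(\varepsilon)\ge\frac{\psi(\delta)\,\xi(2-\xi)}J\qquad\text{whenever}\qquad\varepsilon>\frac{\psi(\delta)\,\xi^2}{J^2\kappa}.$$

For (a), take $\xi=J\sqrt{\kappa\varepsilon}$. This shows that $\liminf_{\varepsilon\to0}R^{\rm all}_\phi(\varepsilon)/\sqrt\varepsilon\ge2\psi(\delta)\sqrt\kappa$. Now let $J\to\infty$, and then $\delta\to0$.

For (b), take $\delta=\xi=1$ and $J=\lfloor\ln(1/\varepsilon)\rfloor$. The condition becomes $\varepsilon>e^{-J}/J^2$, which holds, and the rate is $1/(eJ)$. ∎

## 4 Margin-Based Objectives on Complete Preferences

When every pair is compared, a loss with bounded slope comes within a constant factor of the best order. We now determine that factor.

**Theorem 2.** *For every loss, $R_\phi(\varepsilon)\le(1+2c^*)\varepsilon$ for all $\varepsilon>0$, and*
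$$\lim_{\varepsilon\to0}R_\phi(\varepsilon)/\varepsilon=1+2c^*.$$
*This factor is at least 5, and it is finite exactly when $K$ is finite.*

As an example, let $\phi(z)$ be proportional to $\ln(1+e^{\theta-z})$, which asks each pair for a margin of $\theta$. Then
$$c(z)=(1+e^{-\theta})\Big(1+\frac{\sinh\theta}{\cosh\theta+\cosh z}\Big).$$
The factor is 5 for $\theta\ge0$, and $3+2e^{-\theta}$ for $\theta<0$. Also $K=1+e^{-\theta}$. So a large $\theta$ is optimal in Theorem 2 and nearly optimal in Theorem 1.

To compare the preferences with the order $1,\dots,m$, let
$$b_i(f)=\sum_{k>i}\psi(f_i-f_k)-\sum_{k<i}\psi(f_k-f_i).$$
This would be the net outflow at $i$ if no pair were reversed. For complete weighted preferences and $i<k$, we have $w_{ik}-w_{ki}=\psi(f_i-f_k)-p_{ki}\,c(f_i-f_k)$. So (1) is equivalent to
$$b_i(f)=\sum_{k>i}v_{ik}-\sum_{k<i}v_{ki}\quad\text{for all }i,\qquad\text{where } v_{ik}=p_{ki}\,c(f_i-f_k).\tag{2}$$
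In particular, any solution $v$ of these equations with $0\le v_{ik}\le c(f_i-f_k)$ defines complete weighted preferences for which $f$ is a minimizer.

### 4.1 The Upper Bound

Call $(i,k)$ an *inversion* if $i<k$ and $f_i\le f_k$.

**Lemma 3.** *Let $\psi$ be any nonnegative, nonincreasing function with $\psi(0)=1$. Then every $f$ has at most $\sum_i|b_i(f)|$ inversions.*

For $\psi(z)=\mathbf 1[z\le0]$ and distinct scores, this is the Diaconis–Graham inequality [3], which bounds Kendall's distance by Spearman's footrule.

*Proof.* For an inversion $(i,k)$, expand $b_i-b_k$. The pair itself contributes $2\psi(f_i-f_k)\ge2$. Every other index $l$ contributes
$$\begin{cases}\psi(f_l-f_k)-\psi(f_l-f_i)\ \ge0,&l<i,\\ \psi(f_i-f_l)+\psi(f_l-f_k)\ \ge\mathbf 1[f_i\le f_l]+\mathbf 1[f_l\le f_k],&i<l<k,\\ \psi(f_i-f_l)-\psi(f_k-f_l)\ \ge0,&l>k.\end{cases}\tag{3}$$

Now delete indices as follows, keeping the numbers $b_i$ fixed. Let $i$ be the smallest remaining index. If it forms no inversion with a remaining index, delete it. Otherwise let $k$ be the largest remaining index with $f_k\ge f_i$, and delete both $i$ and $k$.

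In the second case, every remaining $l>k$ has $f_l<f_i\le f_k$. So the inversions destroyed are $(i,k)$ and those of the form $(i,l)$ or $(l,k)$ with $i<l<k$. By (3), there are at most $b_i-b_k\le|b_i|+|b_k|$ of them. Each index is deleted once, so summing over the deletions proves the lemma. ∎

*Proof of the upper bound in Theorem 2.* By Lemma 1, it suffices to treat the minimizer $f$ of a strongly connected $S$. Equation (2) gives $\sum_i|b_i|\le2c^*\mathrm{opt}$. Every misranked crucial pair is reversed or is an inversion. Hence $\mathrm{err}(f)\le(1+2c^*)\mathrm{opt}$. ∎

### 4.2 The Lower Bound

We use a chain of tied blocks, an idea taken from the tight example in [2]. The new task is to satisfy (2) exactly for an arbitrary loss. We do this by wrapping the flows around a cycle.

*Proof of the lower bound in Theorem 2.* Fix $c_0\in(0,c^*)$, and choose $0<z<z'$ such that $c\ge c_0$ on $[z,z']$. Choose an integer $H$ with $4/H\le\min(1/2,\psi(z'))$. Then choose $\delta>0$ and a set $\Lambda$ of $H$ integers such that $r\delta\in[z,z']$ for all $r\in\Lambda$.

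Let $n$ be large and even. Take $\nu=n^2$ instances $(j,t)$, where $1\le j,t\le n$, in lexicographic order. Give $(j,t)$ the score $-j\delta$. With $u_t=n+1-2t$,
$$b_{(j,t)}=u_t+n\Big(\sum_{r=1}^{n-j}\psi(r\delta)-\sum_{r=1}^{j-1}\psi(r\delta)\Big).\tag{4}$$
The positive and negative parts of $u$ satisfy $\sum_tu_t^+=\sum_tu_t^-=n^2/4$. Put
$$g(t,t')=\frac{4\,u_t^+u_{t'}^-}{Hn^2}\in[0,4/H].$$
Set $v=0$ within each block. For $d\ge1$, set
$$v_{(j,t),(j+d,t')}=\psi((n-d)\delta)+\mathbf 1[d\in\Lambda]\,g(t,t')-\mathbf 1[n-d\in\Lambda]\,g(t',t).\tag{5}$$
The choice of $H$ gives $v\ge0$. For large $n$ we have $\psi((n-d)\delta)\le1/2$ whenever $d\in\Lambda$, so $v\le1\le c$.

We check (2) at $(j,t)$. The first term of (5) contributes
$$n\Big(\sum_{r=j}^{n-1}\psi(r\delta)-\sum_{r=n-j+1}^{n-1}\psi(r\delta)\Big),$$
which equals the second term of (4). The other two terms of (5) together send $g(t,t')$ from $(j,t)$ to $(j+r\bmod n,\ t')$ for each $r\in\Lambda$. Their net outflow at $(j,t)$ is $u_t^+-u_t^-=u_t$. So (2) holds.

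Next we estimate $Q=\sum_{i<k}v_{ik}/c(f_i-f_k)$. The first terms of (5) sum to $n^2\sum_{r<n}r\psi(r\delta)$. This is $o(n^3)$, because $\sum_r\psi(r\delta)$ converges. The second terms sum to $n^3/4-O(n^2)$. They occur on pairs where $c_0\le c\le c^*$ and, for large $n$, where the third term is absent. Therefore
$$\Big(\frac1{4c^*}-o(1)\Big)n^3\le Q\le\Big(\frac1{4c_0}+o(1)\Big)n^3,\qquad W=n\binom n2+Q.$$

Fix $\eta>0$. For small $\varepsilon$, let $n$ be the least even integer above $(1+\eta)/(2c_0\varepsilon)$. Then $\varepsilon>(2Q+\nu)/\nu^2$, and Lemma 2 gives
$$\liminf_{\varepsilon\to0}\frac{R_\phi(\varepsilon)}\varepsilon\ge\frac{2c_0+c_0/c^*}{1+\eta}.$$
Let $\eta\to0$ and $c_0\to c^*$. The last sentence of the theorem follows from $c(0)=2$ and $K\le c^*\le K+1$. ∎

## 5 AdaBoost and RankBoost on Complete Preferences

For RankBoost, $c(z)=2\cosh z$, so Theorem 2 says only that no constant factor is possible. The true rate is much larger than any power of $\varepsilon$.

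**Theorem 3.** *Let $\ell=\ln(1/\varepsilon)$. For all sufficiently small $\varepsilon$,*
$$\frac2{(\ell-2\ln\ell+3)^2}\le R_{\exp}(\varepsilon)\le\frac2{(\ell-4\ln\ell-O(1))^2}.$$

### 5.1 The Upper Bound

We need one counting fact.

**Lemma 4.** *Let $I$ be a finite set of integers, and let $\alpha_i,\beta_i\ge0$ for $i\in I$. At most $\big(\sqrt{\sum\alpha_i}+\sqrt{\sum\beta_i}\big)^2$ pairs $i<k$ in $I$ satisfy $k-i\le\alpha_i+\beta_k$.*

*Proof.* For any $\lambda\in(0,1)$, such a pair has $k-i\le\alpha_i/\lambda$ or $k-i\le\beta_k/(1-\lambda)$. So there are at most $\sum\alpha_i/\lambda+\sum\beta_k/(1-\lambda)$ such pairs. Take the infimum over $\lambda$. ∎

**Lemma 5.** *For every complete $S$ and every $L>0$,*
$$\sqrt{\mathrm{err}_{\exp}(S)}\le\sqrt{1+e^{-L}}\;\frac mL+5e^{L/2}\sqrt{\mathrm{opt}}.$$

*Proof.* By Lemma 1 and Minkowski's inequality, it suffices to prove the bound for $\mathrm{err}(f)$, where $S$ is strongly connected and $f$ is its minimizer. Each crucial pair $i\to k$ then carries flow $w_{ik}=e^{f_k-f_i}$.

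*Step 1: flow across a threshold.* A threshold $x$ that is not a score splits the instances into two classes. Put
$$F_+(x)=\sum_{f_i>x}e^{-(f_i-x)},\qquad F_-(x)=\sum_{f_k<x}e^{f_k-x}.$$
As in Section 5 of [9], the RankBoost objective of this bipartite problem is $F_+F_-$, and its AdaBoost objective is $F_++F_-$.

Let $\Phi(x)$ be the flow from instances below $x$ to instances above $x$. By (1) it equals the flow in the opposite direction, which is at most $F_+F_-$. Hence
$$\sqrt{\Phi(x)}\le\frac{F_+(x)+F_-(x)}2=\frac12\sum_ie^{-|f_i-x|}.\tag{6}$$
The right side has integral $m$. Averaging over $x_0\in[0,L)$, we find a grid $x_j=x_0+jL$, $j\in\mathbb Z$, that avoids all scores and satisfies
$$\sum_j\sqrt{\Phi_j}\le m/L,\qquad\text{where }\Phi_j=\Phi(x_j).\tag{7}$$

Define the cells $I_j=\{i:x_j<f_i<x_{j+1}\}$. Call a crucial pair $i\to k$ *long* if $f_k-f_i\ge L$, and let $\Gamma_j$ be the part of $\Phi_j$ carried by long pairs. Let $\mathrm{in}_i$ and $\mathrm{out}_i$ be the flow entering and leaving $i$ on long pairs. A long pair entering $I_j$ crosses $x_j$, and one leaving $I_j$ crosses $x_{j+1}$. So
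$$\sum_{i\in I_j}\mathrm{in}_i\le\Gamma_j,\qquad\sum_{i\in I_j}\mathrm{out}_i\le\Gamma_{j+1}.\tag{8}$$

*Step 2: one misranked pair.* Let $d_i$ be the number of reversed pairs containing $i$. Suppose that $i\to k$ is misranked and $i<k$. The net outflow of $i$ minus the net outflow of $k$ is zero. We split this difference into contributions.

The pair itself contributes $2w_{ik}\ge2$. Call another index $l$ *clean* if it forms a reversed pair with neither $i$ nor $k$. Clean indices contribute the nonnegative amounts in (3). If $i<l<k$, that amount is $e^{f_l-f_i}+e^{f_k-f_l}\ge2$, because the product of the two terms is at least 1.

At most $d_i+d_k$ indices are not clean. Each contributes at least $-w_{li}-w_{kl}$, and a pair that is not long carries flow less than $e^L$. Therefore
$$0\ge2+2(k-i-1-d_i-d_k)-\mathrm{in}_i-\mathrm{out}_k-2e^L(d_i+d_k).$$
It follows that
$$k-i\le\big(\tfrac12\mathrm{in}_i+2e^Ld_i\big)+\big(\tfrac12\mathrm{out}_k+2e^Ld_k\big).\tag{9}$$

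*Step 3: counting.* Put $D_j=\sum_{i\in I_j}d_i$, so that $\sum_jD_j=2\,\mathrm{opt}$. By (8), (9) and Lemma 4, the number of misranked, non-reversed pairs inside $I_j$ is at most
$$\Big(\sqrt{\Gamma_j/2}+\sqrt{\Gamma_{j+1}/2}+\sqrt{8e^LD_j}\Big)^2.$$
By Minkowski's inequality, the total over all cells is at most $(\sqrt A+4e^{L/2}\sqrt{\mathrm{opt}})^2$, where
$$A=\sum_j\Gamma_j+\sum_j\sqrt{\Gamma_j\Gamma_{j+1}}.$$

A misranked pair with ends in different cells crosses a grid point upward. It carries flow at least 1, and at least $e^L$ if it is long. So the number of such pairs is at most
$$A'=\sum_j(\Phi_j-\Gamma_j)+e^{-L}\sum_j\Gamma_j.$$
Since $\Gamma_j\le\Phi_j$, inequality (7) gives
$$A+A'\le(1+e^{-L})\Big(\sum_j\sqrt{\Phi_j}\Big)^2\le(1+e^{-L})\frac{m^2}{L^2}.$$
Adding the reversed pairs, we get $\mathrm{err}(f)\le\mathrm{opt}+A'+(\sqrt A+4e^{L/2}\sqrt{\mathrm{opt}})^2$. Hence $\sqrt{\mathrm{err}(f)}\le\sqrt{A+A'}+5e^{L/2}\sqrt{\mathrm{opt}}$. ∎

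*Proof of the upper bound in Theorem 3.* Take $L=\ell-4\ln\ell$. Since $\mathrm{opt}\le\varepsilon m^2/2$, Lemma 5 gives $\sqrt{\mathrm{err}_{\exp}(S)}\le m\,(1/L+O(\ell^{-2}))$. Square this and divide by $\binom m2$. ∎

### 5.2 The Lower Bound

The proof above suggests the example. The step from $\sqrt{F_+F_-}$ to $(F_++F_-)/2$ in (6) is tight when the F-skew $F_+-F_-$ vanishes. Equally spaced scores, with a tied block of the right size at each end, make it vanish midway between any two consecutive scores.

*Proof of the lower bound in Theorem 3.* Fix $L\ge2$. For large $n$, define $\gamma$ by $e^{-\gamma}=1-1/n$. Put $M=\lfloor L/\gamma\rfloor$ and $L_n=(M+1)\gamma$, so that $L_n\ge L$ and $L_n\to L$. Take the following instances, in order:

- a top block of $n$ instances with score $0$;
- $M$ instances with scores $-\gamma,-2\gamma,\dots,-M\gamma$;
- a bottom block of $n$ instances with score $-L_n$.

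Their number is $\nu=(L+2+o(1))n$.

We compute $b_i(f)$ using the identity $ne^{-j\gamma}=\sum_{s\ge j}e^{-s\gamma}$. For each instance outside the bottom block, the terms from strictly lower scores sum to $\sum_{s\ge1}e^{-s\gamma}=n-1$. For each instance outside the top block, the terms from strictly higher scores sum to $-(n-1)$.

Thus $b_i=0$ for the $M$ middle instances. The $t$-th instance of either block gets a further $n+1-2t$ from its own block. So the $t$-th top instance has $b_i=2(n-t)$, and the $t'$-th bottom instance has $b_i=-2(t'-1)$.

Between these two instances put
$$v=\frac{4(n-t)(t'-1)}{n(n-1)},$$
and put $v=0$ on all other pairs. This solves (2), and $0\le v<4\le2\cosh L_n$. The resulting preferences have
$$Q=\frac{n(n-1)}{2\cosh L_n},\qquad W=n(n-1)+Q.$$
Letting $n\to\infty$ in Lemma 2, we obtain
$$R_{\exp}(\varepsilon)>\frac2{(L+2)^2}\qquad\text{whenever}\qquad\varepsilon>\frac1{(L+2)^2\cosh L}.\tag{10}$$
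For small $\varepsilon$, the choice $L=\ell-2\ln\ell+1$ satisfies this condition. ∎

Taking $L=8$ in (10) gives Dora's example: $\varepsilon=7\cdot10^{-6}$ permits a misranking rate of 2%.

### 5.3 Comparison with AdaBoost

To run AdaBoost on preferences, let each crucial pair supply its winner as a positive example and its loser as a negative example. The objective is
$$F_{\rm Ada}(f)=\sum_{i\to k}\big(e^{-f_i}+e^{f_k}\big).$$
In the bipartite problem, this is the AdaBoost objective of [9], up to a constant factor and a constant shift of $f$. So the equivalence proved there applies to it. For complete preferences the equivalence fails, and it fails in AdaBoost's favor.

**Corollary 1.** *For all sufficiently small $\varepsilon$, there is a complete training set with the following properties. Every minimizing sequence of $F_{\rm Ada}$ has vanishing F-skew and eventually misranks at most a fraction $5\varepsilon$ of the pairs. Every minimizing sequence of $F_{\exp}$ eventually misranks at least a fraction $2/\ln^2(1/\varepsilon)$.*

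*Proof.* The example of Section 5.2 gives the claim for $F_{\exp}$. Let $a_i$ be the number of wins of $i$. Then
$$F_{\rm Ada}(f)=\sum_i\big(a_ie^{-f_i}+(m-1-a_i)e^{f_i}\big).$$
Along a minimizing sequence, $f_i$ tends to $\frac12\ln\frac{a_i}{m-1-a_i}\in[-\infty,\infty]$. The two terms for each $i$ have equal limits, so the F-skew vanishes. Also, only crucial pairs $i\to k$ with $a_i\le a_k$ can remain misranked.

What remains is the bound of [2], which we verify with ties counted as errors. Put $\Delta_i=m-i-a_i$. Then $\sum_i\Delta_i^+$ and $\sum_i\Delta_i^-$ are each at most $\mathrm{opt}$. If $i<k$ and $a_i\le a_k$, then $k-i\le\Delta_i^++\Delta_k^-$. By Lemma 4, there are at most $4\,\mathrm{opt}$ such pairs. The reversed pairs add at most $\mathrm{opt}$. ∎

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $\phi>0$ and $\phi(-\infty)=\infty$. So on a sublevel set, $f_i-f_k$ is bounded below for every arc. Strong connectivity then bounds all score differences. With $f_1=0$, the sublevel sets are compact and the objective is strictly convex. This gives a unique minimizer, and every minimizing sequence converges to it.

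The bounds on differences are uniform for weights near $p$. Hence minimizers for weights tending to $p$ lie in one compact set. Each of their limit points minimizes the objective for $p$, which proves continuity.

For a general training set, the components can be moved arbitrarily far apart in a topological order. So $\inf F_\phi$ is the sum of the minima of the components. Along a minimizing sequence, each term between components therefore tends to zero, and its pair is eventually ranked correctly. The restriction to each component $C$ converges to $f^C$ modulo constants. Every pair ranked correctly by $f^C$ has a positive margin, so it too is eventually ranked correctly. ∎

*Proof of Lemma 2.* The support of a circulation is a union of directed cycles. So the graph of $p$, being connected, is strongly connected.

*Breaking ties.* Put $f'_i=f_i+i\tau$ for small $\tau>0$. Then $f'_i<f'_k$ exactly when $f_i<f_k$, or when $f_i=f_k$ and $i<k$. The net outflows under $p$ and $f'$ sum to zero, and they tend to zero with $\tau$.

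Moving an amount $x$ from $p_{ik}$ to $p_{ki}$ lowers the net outflow of $i$ by $x\,c(f'_i-f'_k)$, and raises that of $k$ by the same amount. Apply such moves along directed paths from instances with positive net outflow to instances with negative net outflow. This restores (1). For small $\tau$, all positive weights stay positive, and the sums $p_{ik}+p_{ki}$ do not change. We obtain strongly connected weights $p'$ with minimizer $f'$, and $p'\to p$ as $\tau\to0$.

*Rounding.* Fix $\tau$, and let $N$ be large and odd. Round $p'$ to weighted preferences $p''$ whose entries are multiples of $1/N$, changing each entry by at most $1/N$ and preserving completeness if it holds. By Lemma 1, the minimizer $f''$ for $p''$ has the same strict order as $f'$.

*Removing the weights.* Replace each instance $i$ by $N$ copies $(i,a)$, where $a\in\mathbb Z_N$. For $i<k$, put $(i,a)\to(k,a')$ for the first $Np''_{ik}$ residues $a'-a$, and put $(k,a')\to(i,a)$ for the next $Np''_{ki}$ residues. In the complete case, also put $(i,a)\to(i,a')$ when $a'-a\in\{1,\dots,(N-1)/2\}$.

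Each copy of $i$ beats $Np''_{ik}$ copies of $k$ and loses to $Np''_{ki}$ of them. Among the copies of $i$ it has equally many wins and losses. So giving each copy of $i$ the score $f''_i$ satisfies (1).

For large $N$, every arc of $p$ uses at least two consecutive residues, so the new graph is connected. It supports a circulation and is therefore strongly connected. The scores just given are thus its unique minimizer modulo constants.

This minimizer strictly misranks $N^2\sum_{f''_i<f''_k}p''_{ik}$ pairs. Ordering the copies by $i$ shows that
$$\mathrm{opt}\le N^2\sum_{i<k}p''_{ki}+\nu\binom N2.$$
As $N\to\infty$ and then $\tau\to0$, these two sums tend to $W$ and $Q$, respectively. Since $m=\nu N$, dividing by $\binom m2$ proves the lemma. ∎
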